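# Query learning of free binary decision diagrams with an asymptotically optimal number of equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nakamura showed that an ordered binary decision diagram (OBDD) with $n$ nodes, $m$ variables and a known variable ordering can be learned from $n$ equivalence queries and $2n(\lceil\log_2 m\rceil+3n)$ membership queries. We strengthen this theorem in two ways. First, the same bounds hold for all free binary decision diagrams, where the given ordering may depend on the input. Second, we lower the number of equivalence queries and prove matching lower bounds. With $O(n(\log m+n))$ membership queries, $\lfloor n/2\rfloor$ equivalence queries suffice. The constant $1/2$ is optimal for deterministic learners, and randomization makes it arbitrarily small. With $qn^2\log m$ membership queries, the optimal number for deterministic learners is $(1+o(1))n/\log_2 q$ over a wide range of growing $q$. These bounds are new for OBDDs as well.

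*Keywords:* Ordered binary decision diagram; Read-once branching program; Graph ordering; Query learning; Query trade-off

## 1. Introduction

A free binary decision diagram (FBDD), or read-once branching program, tests each variable at most once on each path. An OBDD is an FBDD whose paths all follow one variable ordering [4]. FBDDs can be exponentially smaller than OBDDs under every ordering, and they keep many of the algorithmic advantages of OBDDs when an input-dependent *graph ordering* is fixed [9,19]. This paper concerns exact learning of both kinds of diagram when the ordering is given.

Gavaldà and Guijarro [8] obtained an OBDD learner by adapting algorithms for deterministic finite automata (DFAs) [1,18]. Nakamura [15] made the dependence on the number $m$ of variables logarithmic. His algorithm learns an $n$-node OBDD with $n$ equivalence queries and $2n(\lceil\log m\rceil+3n)$ membership queries. His later extension to multi-terminal diagrams [16] has the bounds $n$ and $2n(\lceil\log m\rceil+2n)$, which are the best we know of in the literature. Learners also exist for zero-suppressed diagrams [14] and tree decision diagrams [5].

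For DFAs, Balcázar et al. [2] showed that equivalence queries can be traded for membership queries; see also [12]. Those results do not give good bounds for diagrams. The automaton of an OBDD may have about $mn$ states, and the analogous reduction for a graph ordering $G$ introduces a factor $|G|$.

We give an algorithm that learns every $n$-node FBDD with a given input-dependent ordering, using FBDDs with at most $n$ nodes as hypotheses. It has a parameter $t$, and its query bounds are as follows.

| Version | Equivalence queries | Membership queries |
|---|---|---|
| Deterministic, $t=0$ | $n-1$ | $2n(\lceil\log m\rceil+2n)$ |
| Deterministic, $t=1$ | $\lfloor n/2\rfloor$ | $2n(\lceil\log m\rceil+4n)$ |
| Deterministic, $t=1$, OBDDs | $\lfloor n/2\rfloor$ | $2n(\lceil\log m\rceil+2n)$ |
| Deterministic, $t\ge2$ | $1+n/(t+1)$ | $2^{t+o(t)}n^2\log m$ |
| Randomized, $t\ge1$ | $1+n/t$ expected | $2^{t+o(t)}n^2+2n\lceil\log m\rceil$ |

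For OBDDs, the number of equivalence queries is thus halved within the membership query bound of [16]. It falls to $O(n/\log n)$ if that bound is multiplied by $n^\varepsilon$ and randomization is allowed. We also prove lower bounds that match the leading constants of the equivalence query bounds. The order of the number of membership queries is not reduced.

The algorithm uses the classification trees of Kearns and Vazirani [10], the binary search of Rivest and Schapire [18], and Nakamura's twin tests. Testing a hypothesis against a bounded number of extra states is an idea of Vasilevskii [20] and Chow [6]. Universal sets are a familiar tool for finding relevant variables [7]. The main new step is a lemma saying that two different hypotheses which pass our tests differ by more than $t$ nodes. Its proof uses the linear span of the target's computation paths, as in McCabe's basis-path testing [13].

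Section 2 fixes the model, and Section 3 reviews Nakamura's algorithm. Section 4 states the lower bounds and develops the data structure. The algorithm appears in Section 5 and its analysis in Section 6. Section 7 treats an ordering that is revealed only with counterexamples, and Section 8 concludes.

## 2. Preliminaries

Logarithms have base 2. For an assignment $a\in\{0,1\}^m$, let $a(x)$ be the value of the variable $x$, and let $a^x$ be $a$ with that value flipped. For a partial assignment $\rho$, the assignment $\rho a$ agrees with $\rho$ where $\rho$ is defined and with $a$ elsewhere. The restriction $\varphi|\rho$ is the function $a\mapsto\varphi(\rho a)$. Thus all functions have the domain $\{0,1\}^m$.

A binary decision diagram is a rooted acyclic graph with sinks 0 and 1. Each internal node tests a variable and has a 0-edge and a 1-edge. An assignment determines a *path* from the root to a sink, which gives its value. Throughout, $D$ is the target FBDD, $f$ is its function, and $f_g$ is the function computed from its node $g$. The diagram has $n$ nodes, always counting both sinks, and $N=n-2$ internal nodes.

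A membership query returns $f(a)$ for a chosen $a$. An equivalence query submits a hypothesis and receives either YES or an assignment on which the hypothesis is wrong. Learning ends at YES. The target is fixed in advance, but counterexamples may depend on the whole history.

**Definition 1.** A permutation of the variables *fits* an assignment $a$ if, for each internal node $g$ on the path of $a$ in $D$, the variable of $g$ precedes all variables tested at proper descendants of $g$. An *ordering for $D$* is a map $a\mapsto\sigma_a$ such that $\sigma_a$ fits $a$ for every $a$.

An ordering is *given* if the learner can evaluate this map. The variable ordering of an OBDD is a constant ordering. Every FBDD has an ordering: list the variables on the path of $a$ in the order tested, and then the others.

Graph orderings are also covered. Here $\sigma_a$ is the order in which $a$ is read by an FBDD $G$ that tests all variables on every path, and the path of $a$ in $D$ is required to follow $\sigma_a$. To see that $\sigma_a$ fits $a$, suppose that a node $g$ on this path tests $x$ and has a descendant testing a variable that precedes $x$ in $\sigma_a$. By changing $a$ only on $x$ and later variables, we can steer its path from $g$ to a nearest such descendant. This leaves $\sigma_a$ unchanged up to $x$, so the requirement is violated.

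Let $\mathrm{pre}(a,x)$ be the restriction of $a$ to the variables preceding $x$ in $\sigma_a$.

**Lemma 2.** *Let $\rho=\mathrm{pre}(a,x)$. If the path of $a$ contains a node $g$ testing $x$, then every assignment $\rho z$ follows that path as far as $g$, no variable of $\rho$ is tested at or below $g$, and $f|\rho=f_g$. Otherwise $f|\rho$ does not depend on $x$.*

**Proof.** Let $g$ be the first node on the path that is a sink or tests a variable outside $\rho$. Every $\rho z$ follows the path to $g$. If $g$ is internal, its variable is $x$ or a later one, and the variables below $g$ are later still. Hence none of them belongs to $\rho$, and $f|\rho=f_g$. If $g$ does not test $x$, then $x$ occurs neither on the path nor below $g$. □

A set $U\subseteq\{0,1\}^m$ is *$t$-universal* if every assignment to at most $t$ variables extends to a member of $U$. A singleton is 0-universal, and $\{0^m,1^m\}$ is 1-universal. For $2\le t\le m$, Naor, Schulman and Srinivasan [17] construct $t$-universal sets of size $2^t t^{O(\log t)}\log m$, deterministically and in time polynomial in $m$ and this size.

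## 3. Nakamura's algorithm for OBDDs

The algorithm of [15] keeps a classification tree for each position in the ordering. The tree uses membership queries to assign a prefix either to a known node or to a symbol $\mu$, meaning that no node has been detected there. A *twin test* detects a node by finding that a flip of the next variable changes the value.

Each hypothesis edge carries one string of values for the variables it skips. A counterexample is traced by binary search to a faulty edge. Then either the head of that edge is split or a new node is inserted on it. Each counterexample is guaranteed to yield one node.

### 3.1. Changes needed for our purposes

With an input-dependent ordering, the edges found in this way may form a cycle or a path that repeats a variable. We show that such a defect yields a new node without an equivalence query.

To obtain more nodes per counterexample, we follow several strings from each edge. In an FBDD these strings may correctly lead to different nodes, so we compare the functions that the hypothesis computes at those nodes. A disagreement again yields a new node.

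## 4. Data structure for FBDDs

We first state how far the number of equivalence queries can be reduced, and then describe a data structure that reaches this limit.

### 4.1. Limits on saving equivalence queries

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for all integers $m\ge n\ge n_0$ and $2\le k\le\sqrt n$. Consider learners for OBDDs with at most $n$ nodes and a given variable ordering, allowing arbitrary hypotheses and unlimited time.*

*(a) A deterministic learner that always asks at most $(1-\varepsilon)n/k$ equivalence queries asks at least $c\,2^kn^2(\log m)/k$ membership queries in the worst case.*

*(b) A randomized learner whose expected number of equivalence queries is always at most $(1-\varepsilon)n/(k+1)$ asks an expected number of at least $c\,2^kn^2/k$ membership queries in the worst case.*

The proof is in Appendix A.

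### 4.2. Data structure used in the algorithm

The learner keeps a set $Y$ of assignments called *samples*, a set $S$ of *nodes*, and a tree $T_x$ for each variable $x$. The sets $Y$ and $S$ only grow. A node $s$ has a variable $x_s$ and a sample $y_s$. Put $\rho_s=\mathrm{pre}(y_s,x_s)$ and $f_s=f|\rho_s$. For a sink $v\in\{0,1\}$, let $f_v$ be the constant $v$.

**Classification trees.** The tree $T_x$ maps a function $\varphi$ to a leaf label $T_x(\varphi)$, which is $\mu$ or a node with variable $x$. A *single test* $z$ branches on $\varphi(z)$. A *twin test* $z$ branches on whether $\varphi(z)\ne\varphi(z^x)$. Initially each tree is one leaf $\mu$. A node $s$ with variable $x$ is added in one of two ways.

- If $T_x(f_s)=\mu$ and $f_s(z)\ne f_s(z^x)$, the leaf $\mu$ is replaced by the twin test $z$. It leads to $s$ on inequality and to $\mu$ on equality. We set $w_s=z$.
- If $T_x(f_s)=r\ne\mu$ and $f_s(z)\ne f_r(z)$, the leaf $r$ is replaced by the single test $z$. It sends $f_r$ to $r$ and $f_s$ to $s$. We set $w_s=w_r$.

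These rules give the following properties by induction.

- **P1.** $T_{x_s}(f_s)=s$ for all $s\in S$.
- **P2.** If $T_x(\varphi)=s\ne\mu$, then $\varphi(w_s)\ne\varphi(w_s^x)$.
- **P3.** Let $T'_x$ be a later version of $T_x$. If $T_x(\varphi)\ne\mu$, then $T'_x(\varphi)\ne\mu$. If $T'_x(\varphi)$ is a node already present in $T_x$, then $T_x(\varphi)=T'_x(\varphi)$.

For a node $g$ of $D$ testing $x$, put $L(g)=T_x(f_g)$. For a sink, put $L(g)=g$. By P1, P2 and Lemma 2, the path of $y_s$ contains a node $g_s$ with $L(g_s)=s$. Therefore
$$|S|\le N. \tag{1}$$

**Traces and transitions.** The *trace* of $a$ is the sequence of labels $L(g)\ne\mu$ along its path in $D$. By Lemma 2 and P2, the learner can compute it as follows: list $T_x(f|\mathrm{pre}(a,x))$ in the order $\sigma_a$, delete every $\mu$, and append $f(a)$.

A *port* is either the entry port $*$ or a pair $(s,b)\in S\times\{0,1\}$. Let $\rho_*$ be empty, let $\rho_{(s,b)}$ extend $\rho_s$ by $x_s=b$, and put $f_e=f|\rho_e$ for each port $e$. If $a$ has trace $v_1,\dots,v_l$, its *transitions* are
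$$(*,v_1)\quad\text{and}\quad\big((v_i,a(x_{v_i})),\,v_{i+1}\big)\quad(1\le i<l).$$
A transition is *recorded* if it belongs to the current trace of a sample. An assignment $z$ *refutes* a transition $(e,v)$ if $f_e(z)\ne f_v(z)$.

For $e=(s,b)$ and any $u$, Lemma 2 shows that the trace of $\rho_eu$ agrees with that of $y_s$ as far as $s$ and continues through $e$. The algorithm puts a sample $\rho_eu$ in $Y$ for every port $e$, including $*$. So every port has a recorded transition. Select one, $(e,\mathrm{next}(e))$, by a fixed rule.

**The hypothesis.** Let $\Gamma$ be the graph with an arc $s\to v$ for each recorded transition $((s,b),v)$. Our first condition is:

- **C1.** No walk in $\Gamma$ meets the same variable twice.

Under C1 the selected transitions form an FBDD $H$ with root $\mathrm{next}(*)$. Let $h_v$ be the function computed from $v$, whether or not $v$ is reachable from the root, and put $h_e=h_{\mathrm{next}(e)}$. Then $h_*$ is the function of $H$, and $h_{(s,b)}$ is the restriction of $h_s$ to $x_s=b$. The other conditions are:

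- **C2.** Each $h_s$ agrees with $f_s$ on $w_s$ and $w_s^{x_s}$, and $h_*$ agrees with $f$ on all counterexamples received so far.
- **C3.** $h_e=h_v$ for every recorded transition $(e,v)$.

A state of the learner is *closed* if it satisfies C1, C2 and C3. In a closed state $h_s$ depends on $x_s$, by P1, P2 and C2.

**Path vectors.** The remaining notions are used only in the analysis. Add to $D$ an edge entering the root, and let $p(a)\in\mathbb Q^{2N+1}$ be the incidence vector of the edges on the path of $a$. In any linear combination of these vectors, inflow equals outflow at each internal node. Such a combination is determined by its entries on the added edge and on the $N$ edges labeled 1. Thus the space $V=\mathrm{span}\{p(y):y\in Y\}$ satisfies
$$\dim V\le N+1. \tag{2}$$

Fix $t\ge1$. A port $e$ is *saturated* if $\{u:p(\rho_eu)\in V\}$ is $t$-universal. This property does not involve the trees, so a saturated port stays saturated.

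**Lemma 4.** *In a closed state, let $a=\rho_eu$ satisfy $p(a)\in V$. The non-sink nodes that follow the port $e$ in the trace of $a$ can be listed, possibly in a different order, as $r_1,\dots,r_l$ with the following property. If $r_{l+1}$ is the sink $f(a)$, then*
$$h_{r_1}=h_e,\qquad h_{r_{i+1}}=h_{(r_i,\,a(x_{r_i}))}\quad(1\le i\le l).$$

**Proof.** Take the rational vector space with a basis element $[\varphi]$ for each Boolean function $\varphi$. Define a linear map $\Phi$ into this space by assigning to each edge of $D$ the sum of a tail term and a head term.

- The tail term is $[h_*]$ for the added edge, $[h_{(L(g),b)}]$ for the $b$-edge of a node $g$ with $L(g)\ne\mu$, and zero otherwise.
- The head term is $-[h_{L(g)}]$ if the edge enters a node $g$ with $L(g)\ne\mu$, and zero otherwise.

For any assignment $y$, the vector $\Phi(p(y))$ is the sum of $[h_{e'}]-[h_v]$ over the transitions $(e',v)$ of $y$. By C3, $\Phi$ vanishes on $V$, so $\Phi(p(a))=0$.

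If $e=(s,b)$, the transitions of $a$ before $e$ are also transitions of $y_s$, so they contribute zero. If $e=*$, there are none. Writing $A$ for the set of nodes in the statement, we obtain
$$[h_e]+\sum_{r\in A}[h_{(r,a(x_r))}]=\sum_{r\in A}[h_r]+[h_{f(a)}].$$

Form a multigraph on Boolean functions with an arc $h_r\to h_{(r,a(x_r))}$ for each $r\in A$. The equation says that these arcs carry one unit of flow from $h_e$ to $h_{f(a)}$. They therefore decompose into a path, possibly empty, and cycles. Each arc decreases the number of variables on which the function depends, so there are no cycles. List $A$ in the order of the path. □

Consider a closed state and a later closed state, and mark the objects of the latter with primes. Call a node or port *old* if it belongs to the earlier state, and *new* otherwise. Suppose $h_*\ne h'_*$. Among the old ports $e$ with $h_e\ne h'_e$, call $e$ *critical* if $h'_e$ depends on the fewest variables.

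**Lemma 5.** *If $h_*\ne h'_*$ and there are at most $t$ new nodes, then no critical port is saturated in the earlier state.*

**Proof.** Suppose that $e$ is critical and saturated, and choose $z$ with $h_e(z)\ne h'_e(z)$. There is a $u$ that agrees with $z$ on the variables of all new nodes and for which $a=\rho_eu$ satisfies $p(a)\in V\subseteq V'$. Apply Lemma 4 to $a$ in both states. This gives an earlier list and a later list, each ending in the sink $f(a)$. By Lemma 2, $\rho_e$ assigns none of the variables in these lists, so $a$ agrees with $u$ on them.

Let $v$ be the first member of the later list that is an old node or the sink. All its predecessors are new. Hence $h'_v$ arises from $h'_e$ by fixing variables to their values in $z$, and
$$h'_e(z)=h'_v(z). \tag{3}$$

We claim that $h_v=h'_v$. This is clear for a sink. Otherwise both ports of $v$ are old, and each $h'_{(v,b)}$ depends on fewer variables than $h'_v$, hence on fewer than $h'_e$. Since $e$ is critical, $h_{(v,b)}=h'_{(v,b)}$ for $b=0,1$, which proves the claim.

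By P3, $v$ also occurs in the earlier list. Let $r$ precede it there. Then $h_v$ does not depend on $x_r$. By P3 again, the later list contains a node $r'\ne v$ with variable $x_r$. The function $h'_{r'}$ depends on $x_r$, so it is not a restriction of $h'_v=h_v$. Thus $r'$ precedes $v$ in the later list. It follows that $r'$ is new and $a(x_r)=z(x_r)$.

This holds for every predecessor $r$ of $v$ in the earlier list, so $h_e(z)=h_v(z)$. With the claim and (3), we get $h_e(z)=h'_e(z)$, a contradiction. □

## 5. Algorithm

The algorithm QLearn-FBDD has two versions, which differ mainly in the procedure Draw$(e)$.

- The *deterministic version* has a parameter $t\ge0$ and a $t$-universal set $U$. Draw$(e)$ adds $\rho_eu$ to $Y$ for every $u\in U$.
- The *randomized version* has a parameter $t\ge1$. Draw$(e)$ adds $\rho_eu$ for $K=t(t+1)2^t$ fresh, independent, uniformly random assignments $u$.

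All answers are stored, so no membership query is asked twice. The traces of the samples are updated after every change. Neither version needs to know $n$.

```
Algorithm QLearn-FBDD
1  Start with S and Y empty. Draw(*). Close.
2  Ask an equivalence query for the part of H reachable from its root.
   If the answer is YES, output this diagram and stop.
3  Store the counterexample. Close.
4  (Randomized version only.) If Step 3 added at most t nodes:
      find a critical port e for the state at Step 2 and the current state;
      Draw(e); Close.
5  Go to Step 2.

Procedure Close
   While C1, C2 or C3 fails (C3 is ignored when t = 0):
      Find-Refutation;
      Add-Node, which creates a node s;
      Draw((s,0)); Draw((s,1)).
```

Checking the conditions needs no further queries. The values of $f_s$ in C2 were obtained in computing the trace of $y_s$, and C3 concerns only $H$ and the recorded transitions.

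**Find-Refutation.** A *chain* is a sequence of recorded transitions $(e_1,v_1),\dots,(e_l,v_l)$ with $e_{i+1}=(v_i,b_i)$. Given $z$, put $z_l=z$, and obtain $z_i$ from $z_{i+1}$ by setting $x_{v_i}=b_i$. Put $\alpha_0=f_{e_1}(z_1)$ and $\alpha_i=f_{v_i}(z_i)$. Then $\alpha_{i-1}=f_{e_i}(z_i)$ for all $i$. If $\alpha_0\ne\alpha_l$, binary search finds an $i$ with $\alpha_{i-1}\ne\alpha_i$, and $z_i$ refutes $(e_i,v_i)$. We call this *searching the chain with $z$*. There are two cases.

1. *C1 fails.* Regard a shortest violating walk as a chain. Its first node and its last node $v$ have the same variable $x$. Search the chain with whichever of $w_v$ and $w_v^x$ gives $\alpha_0\ne\alpha_l$.

2. *C1 holds.* First obtain a recorded transition $(e,v)$ and an assignment $z$ with $f_e(z)\ne h_v(z)$, by one of the following rules.
   - If C2 fails on a counterexample $z$, take $e=*$ and $v=\mathrm{next}(e)$.
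   - If C2 fails for a node $s$ at $z$, take $e=(s,z(x_s))$ and $v=\mathrm{next}(e)$.
   - If C3 fails at $(e,v')$, take $z$ with $h_e(z)\ne h_{v'}(z)$. Ask for $f_e(z)$, and choose $v\in\{\mathrm{next}(e),v'\}$ with $h_v(z)\ne f_e(z)$.

   Extend $(e,v)$ by the path of $z$ in $H$ from $v$ to a sink, and search this chain with $z$.

**Add-Node.** Let $z$ refute a transition $(e,v)$ of a sample $y$. For $0\le d\le m$, let $\varphi_d$ be $f$ with the first $d$ variables of $\sigma_y$ fixed as in $y$. If $e=(s,b)$, let $i$ be the position of $x_s$ in $\sigma_y$; if $e=*$, let $i=0$. Let $j$ be the position of $x_v$, or $m+1$ if $v$ is a sink. Ask for $\varphi_i(z)$ and $\varphi_{j-1}(z)$, and use the first applicable case. The new node always has the sample $y$.

1. If $\varphi_i(z)\ne f_e(z)$, add a node with variable $x_s$. Separate it from $s$ by the single test obtained from $z$ by setting $x_s=b$.
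2. If $\varphi_{j-1}(z)\ne f_v(z)$, add a node with variable $x_v$. Separate it from $v$ by the single test $z$.
3. Otherwise, find by binary search a position $d$ with $i<d<j$ and $\varphi_{d-1}(z)\ne\varphi_d(z)$. Add a node for the $d$th variable of $\sigma_y$, with the twin test $z$.

Cases 1 and 2 correspond to NodeSplit in [15], and Case 3 to NewBranchingNode.

As an example, let $f=x_1\wedge\neg x_2$, $t=1$ and $U=\{00,11\}$. The first hypothesis is 0, and the counterexample is 10. Applied to the sample 00, Add-Node creates a node $s$ for $x_1$. The samples 10 and 11 then lead from the port $(s,1)$ to different sinks, so the state is not closed. The node for $x_2$ is therefore found before the second equivalence query.

## 6. Correctness and efficiency

**Lemma 6.** *Each iteration of Close adds one node according to the rules of Section 4.2. Find-Refutation and Add-Node each ask at most $\lceil\log m\rceil+2$ membership queries, apart from those that update traces.*

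**Proof.** In Case 1 of Find-Refutation, minimality gives $l\le m$. The two candidates for $z$ yield assignments $z_1$ that differ at most in $x$. Since $f_{e_1}$ does not depend on $x$, they give the same $\alpha_0$, which costs one query. By P1 and P2 they give different, known values of $\alpha_l$. So one of them is suitable.

In Case 2, C1 gives $l\le m+1$. All $z_i$ equal $z$, and $\alpha_0=f_e(z)\ne h_v(z)=\alpha_l$. Either case costs at most $1+\lceil\log(m+1)\rceil\le\lceil\log m\rceil+2$ queries. It also supplies the two values that refute the transition.

Now consider Add-Node. Case 1 cannot occur for $e=*$, because $\varphi_0=f$. For $e=(s,b)$, the function $\varphi_{i-1}$ is classified as $s$. On the chosen test it takes the value $\varphi_i(z)$, while $f_s$ takes the value $f_e(z)$. So the test separates them.

Case 2 cannot occur for a sink, because $\varphi_m$ is the constant $f(y)$. For a node $v$, the function $\varphi_{j-1}$ is classified as $v$ and differs from $f_v$ at $z$.

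In Case 3 we have $\varphi_i(z)=f_e(z)\ne f_v(z)=\varphi_{j-1}(z)$, so $d$ is found with at most $\lceil\log m\rceil$ queries. Let $x$ be the $d$th variable of $\sigma_y$. The function $\varphi_d$ arises from $\varphi_{d-1}$ by fixing $x$, and hence $\varphi_{d-1}(z)\ne\varphi_{d-1}(z^x)$. Finally, $T_x(\varphi_{d-1})=\mu$, since the trace of $y$ has no member at a position strictly between $i$ and $j$. □

**Theorem 7.** *Let $D$ be an FBDD with $n$ nodes and $m\ge1$ variables, and let an ordering for $D$ be given. For every $t\ge0$ and every $t$-universal set $U$, the deterministic version of QLearn-FBDD learns $f$ exactly with at most*
$$1+\left\lfloor\frac{n-2}{t+1}\right\rfloor\ \text{ equivalence queries and }\ 2n\big(\lceil\log m\rceil+2|U|n\big)\ \text{ membership queries.}$$
*Every hypothesis is an FBDD with at most $n$ nodes.*

*If $D$ is a reduced OBDD given with its variable ordering $\pi$, then every hypothesis is an OBDD with ordering $\pi$, the output is $D$, and at most $2n(\lceil\log m\rceil+|U|n)$ membership queries are asked.*

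**Proof.** By Lemma 6 and (1), the calls of Close make at most $N$ iterations altogether. A counterexample violates C2 and so causes at least one iteration. The algorithm therefore reaches YES after at most $N+1$ equivalence queries. This is the required bound for $t=0$. The statement about hypotheses follows from C1 and (1).

Let $t\ge1$. At each equivalence query the state is closed. Every port $e$ is saturated, because $\rho_eu\in Y$ for all $u\in U$. Consecutive hypotheses differ on the counterexample received between them. By Lemma 5, at least $t+1$ nodes are added between consecutive equivalence queries, which gives the first bound.

There are at most $(2N+1)|U|$ samples. The trees contain at most $N$ tests in total, and a test is never changed once inserted. Maintaining the trace of one sample therefore costs at most $2N+1$ queries over the whole run. By Lemma 6, the total is at most
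$$|U|(2N+1)^2+N(2\lceil\log m\rceil+4)\le 2n\big(\lceil\log m\rceil+2|U|n\big).$$

In the OBDD case every trace follows $\pi$, and so does every hypothesis. The reduced OBDD is the unique smallest OBDD for its function and ordering [4], so the output is $D$.

To sharpen the count in this case, consider a sample $y$ drawn at a port of $s$. For all $x$ up to and including $x_s$ in $\pi$, we have $\mathrm{pre}(y,x)=\mathrm{pre}(y_s,x)$. The queries for these variables are shared with the earlier sample $y_s$. So $y$ needs to be charged only for tests on later variables.

Associate each test with the node whose creation inserted it. For fixed $u\in U$, each unordered pair of nodes then accounts for at most four queries: two samples of the node with the earlier variable, against the test of the other node. The sample drawn at $*$ accounts for at most $2N$ queries, and the values $f(y)$ for at most $2N+1$. The total is at most
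$$|U|(2N^2+2N+1)+N(2\lceil\log m\rceil+4)\le 2n\big(\lceil\log m\rceil+|U|n\big).\qquad\square$$

For fixed $t\ge2$, a universal set has $\Omega(\log m)$ members. Randomization removes this factor.

**Theorem 8.** *Let $D$ be an FBDD with $n$ nodes and a given ordering, and let $t\ge1$. The randomized version of QLearn-FBDD always learns $f$ exactly, using FBDD hypotheses with at most $n$ nodes and at most*
$$2n\big(\lceil\log m\rceil+3t(t+1)2^tn\big)$$
*membership queries. Its expected number of equivalence queries is at most $1+(n-1)/t$.*

**Proof.** Termination and the hypothesis size follow as before. Call the part of the run between consecutive equivalence queries a *round*, and the samples from one call of Draw a *batch*. There are at most $N$ rounds, and hence at most $(2N+1)+N$ batches. The number of membership queries is at most
$$K(3N+1)(2N+1)+N(2\lceil\log m\rceil+4)\le 2n(\lceil\log m\rceil+3Kn).$$

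Call a round *short* if Step 3 adds at most $t$ nodes. At most $N/(t+1)$ rounds are not short. In a short round, Lemma 5 shows that the critical port $e$ was unsaturated when the round began. Charge the round to the last batch drawn at $e$ before that time. Step 4 draws another batch at $e$ within the round, so no batch is charged twice.

Call a single draw *early* if its port is unsaturated just before it. Saturation is permanent, so all $K$ draws of a charged batch are early.

At an early draw there is a pattern on at most $t$ variables such that $p(\rho_eu)\notin V$ for every $u$ with that pattern. Conditional on the entire past, the draw therefore increases $\dim V$ with probability at least $2^{-t}$. By (2), the expected number of early draws is at most $2^t(N+1)$. The expected number of short rounds is thus at most $2^t(N+1)/K$. So the expected number of equivalence queries is at most
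$$1+\frac{N}{t+1}+\frac{N+1}{t(t+1)}\le 1+\frac{n-1}{t}.\qquad\square$$

**Remark 9 (running time).** Apart from comparing functions computed by hypothesis nodes, both versions take time polynomial in $n$, $m$ and $|U|$ or $K$. They evaluate the ordering once per sample. To find a critical port one also needs the variables on which $h'_e$ depends. In a closed state these are exactly the variables tested at or below $\mathrm{next}'(e)$.

For $t=0$ there are no comparisons. For OBDDs, comparison and the search for a distinguishing assignment take deterministic polynomial time [4].

In the remaining case we use the randomized polynomial-time equivalence test for FBDDs of Blum, Chandra and Wegman [3]. Its only possible error is to miss a difference, and fixing variables one at a time turns it into a search for a distinguishing assignment. Run the $j$th comparison with failure probability at most $2^{-j-1}$, and always admit $*$ as a candidate in Step 4. A failure does not affect termination, correctness or the membership query bound. It can invalidate the use of Lemma 5 only in the current round and the next. Polynomial time is thus obtained at the cost of at most one more equivalence query in expectation.

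**Corollary 10.** *Let $m\ge n\to\infty$. The following statements hold for OBDDs, and also for FBDDs, with at most $n$ nodes and a given ordering.*

*(a) With $O(n(\log m+n))$ membership queries, $\lfloor n/2\rfloor$ equivalence queries suffice for a deterministic learner, and $(1/2-\varepsilon)n$ do not, for any fixed $\varepsilon>0$. For a randomized learner, an expected $\varepsilon n+1$ suffice, with the hidden constant depending on $\varepsilon$.*

*(b) Let $q\to\infty$ with $\log q\le\sqrt n/2$. The optimal number of equivalence queries for deterministic learners with $qn^2\log m$ membership queries is $(1+o(1))n/\log q$.*

*(c) If in addition $qn\ge4\lceil\log m\rceil$, the optimal expected number for randomized learners with $qn^2$ membership queries is $(1+o(1))n/\log q$.*

**Proof.** For (a), use Theorem 7 with $U=\{0^m,1^m\}$ and Theorem 8 with $t=\lceil1/\varepsilon\rceil$. Theorem 3(a) with $k=2$ gives the lower bound, because $n^2\log m$ grows faster than $n(\log m+n)$.

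For the upper bounds in (b) and (c), Theorem 7 with the sets of [17], and Theorem 8, each permit $t=(1-o(1))\log q$. For the lower bounds, fix $\varepsilon\in(0,1)$ and apply Theorem 3 with $k=\lceil(1+\varepsilon)\log q\rceil$. Eventually $k\le\sqrt n$ and $c2^k/k>q$, so more than $(1-\varepsilon)n/(k+1)$ equivalence queries are needed. Now let $\varepsilon$ tend to zero. □

## 7. Orderings revealed only with counterexamples

The ordering need not be available in advance if a wider class of hypotheses is allowed. A *nondeterministic branching program* is a directed graph whose arcs are labeled by literals. It accepts $a$ if arcs with true literals lead from its start vertex to its accepting vertex.

**Theorem 11.** *Suppose that no ordering is given, but each counterexample $a$ with $f(a)=1$ comes with a permutation that fits it. Then $n$-node FBDDs can be learned in deterministic polynomial time with at most $2n-2$ equivalence queries and $2n(\lceil\log m\rceil+2n)$ membership queries. The hypotheses are nondeterministic branching programs with fewer than $2n$ arcs.*

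**Proof.** Use the trees and traces of Section 4.2, with the positive counterexamples as the only samples. Traces and Add-Node need permutations only for samples.

Let $\sim$ be the equivalence relation on ports, nodes and sinks generated by $e\sim v$ for the recorded transitions $(e,v)$. The vertices of the hypothesis are the classes of $\sim$. For each port $(s,b)$ there is an arc labeled $x_s=b$ from the class of $s$ to that of $(s,b)$. The start vertex is the class of $*$, and the accepting vertex is the class of 1.

Suppose that $a$ is accepted but $f(a)=0$. Then there is a sequence of fewer than $3n$ distinct ports, nodes and sinks leading from $*$ to 1. In it, two neighbors are either the ends of a recorded transition or a node $s$ and its port $(s,a(x_s))$. Neighbors of the second kind have functions with equal values at $a$, whereas $f_*(a)\ne f_1(a)$. Binary search therefore finds a transition refuted by $a$, and Add-Node creates a node. By (1), this happens at most $N$ times.

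Suppose that $a$ is rejected but $f(a)=1$. Define $\Phi$ as in Lemma 4, with the classes of $e$ and $v$ as basis elements in place of $[h_e]$ and $[h_v]$. It vanishes on $V$. If $p(a)$ were in $V$, the arcs for the ports on the trace of $a$ would carry a unit flow from the start vertex to the accepting vertex, so $a$ would be accepted. Adding $a$ to $Y$ therefore increases $\dim V$. By (2), this happens at most $N+1$ times.

There are thus at most $2N+2=2n-2$ equivalence queries. The number of membership queries is at most
$$2N(N+1)+N\big(\lceil\log 3n\rceil+\lceil\log m\rceil+2\big)\le2n(\lceil\log m\rceil+2n).\qquad\square$$

## 8. Conclusions

Nakamura's query bounds extend from OBDDs to all FBDDs with a given input-dependent ordering, however large the description of that ordering may be. For both classes, the number of equivalence queries can be halved without changing the order of the number of membership queries, and any further constant-factor saving at that order requires randomization. For larger membership query budgets we determined the optimal number of equivalence queries up to a factor $1+o(1)$.

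Two questions remain for input-dependent orderings. One is whether the bounds for $t\ge1$ can be attained in deterministic polynomial time. The other is whether the hypotheses, which are FBDDs with at most $n$ nodes, can also be made to follow a given graph ordering.

## Appendix A. Proof of Theorem 3

**The targets.** The construction has parameters $R,J,M$ and $W=2^\ell$. The ordering begins with $\lceil\log R\rceil$ row variables, followed by blocks $B_1,\dots,B_J$ of $M$ variables each, and then $\ell$ column variables. Any remaining variables are irrelevant. A fixed ordered decision tree with $R$ leaves on the row variables divides the assignments into $R$ *rows*. The column variables divide them into $W$ *columns*.

Each row has a list of at most $J$ *stages*. Stage $j$ consists of a column and a conjunction of $k$ literals on distinct variables of $B_j$. An assignment is evaluated by going through the stages of its row. If the first literal of a stage is false, evaluation moves to the next stage. If it is true, the value is 1 exactly when the other literals are true and the column matches. The value is 0 when no stage remains.

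Column tests can be shared, with one node for each nonempty suffix of a column address. This takes $2W-2$ nodes. The function therefore has an OBDD with at most
$$(R-1)+RJk+(2W-2)+2$$
nodes. Choose a power of two $W$ with $\varepsilon n/16<W\le\varepsilon n/8$, and put
$$R=\left\lfloor\frac{(1-\varepsilon/4)n}{Jk+1}\right\rfloor,\qquad M=\left\lfloor\frac m{2J}\right\rfloor.$$
Then the OBDD has at most $n$ nodes. Below, $J$ depends only on $\varepsilon$. For large $n$, at most $m$ variables are used and $M-k+2\ge\sqrt m$.

**Proof of (a).** Let $J=\lceil4/\varepsilon\rceil$. An adversary keeps a current function $f^\circ$ of the above form, initially with all lists empty. Call an assignment *seen* if it has been a membership query or a counterexample. The adversary answers as follows.

- A membership query is answered by $f^\circ$.
- For a hypothesis different from $f^\circ$, it returns a point of difference.
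- For the hypothesis $f^\circ$, it tries to append a stage to a row with fewer than $J$ stages without changing the value of any seen assignment. If this is possible, it does so and returns a point whose value has changed. Such a point exists because the stages use disjoint blocks. Otherwise it answers YES.

All answers are valid for the final $f^\circ$. Suppose that $E$ equivalence queries and $Q$ membership queries were asked. At most $E/J$ rows have $J$ stages.

Consider any other row and any column. No stage could be appended, so the seen assignments in this row and column form a $k$-universal set on the next block. Such a set has at least $2^{k-2}\log(M-k+2)$ members, by a standard argument (cf. [11]). Indeed, for each pattern on the first $k-2$ coordinates, the members with that pattern must distinguish every two of the other $M-k+2$ coordinates. Consequently,
$$Q+E\ge(R-E/J)\,W\,2^{k-3}\log m.$$

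Since $Jk\ge8/\varepsilon$ and $n/k\ge\sqrt n$, for large $n$ we have
$$JR\ge(1-\varepsilon/4)(1-\varepsilon/8)\,n/k-J\ge(1-\varepsilon/2)\,n/k.$$
If $E\le(1-\varepsilon)n/k$, then $R-E/J\ge\varepsilon n/(2Jk)$, and so
$$Q+E\ge\frac{\varepsilon^2\,2^kn^2\log m}{256\,Jk}.$$
As $E\le n$, part (a) follows.

**Proof of (b).** Let $J=1$. Divide each row into $\Lambda=2^kW$ *cells* according to the column and the first $k$ variables of $B_1$. Independently for each row, choose a uniformly random cell, and let $f$ be 1 exactly on the chosen cells. This is a target with one stage per row.

The teacher keeps a set of *open* rows, initially empty. Let $f^\circ$ agree with $f$ on the open rows and be 0 elsewhere. To *probe* an assignment means to look up its value and, if the value is 1, to open its row. A membership query is answered by a probe. A hypothesis $h$ is handled as follows.

- If $h\ne f^\circ$, probe the first point of difference. If this opens a new row, start again with the updated $f^\circ$. Otherwise return the point, which is a valid counterexample.
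- If $h=f^\circ$, open the first unopened row and return the first point of its chosen cell. If all rows are open, answer YES.

Let $E$ and $Q$ be the expected numbers of equivalence and membership queries over the target and the learner's coins. Each equivalence query causes at most one probe that opens no row. The expected number $Z$ of probes thus satisfies $Z\le Q+E+R$.

Conditional on the history, the chosen cell of an unopened row is uniform among its unprobed cells. A probe in a row with fewer than $\Lambda/2$ earlier probes therefore opens it with probability at most $2/\Lambda$. The expected number of rows that receive $\Lambda/2$ or more probes is at most $2Z/\Lambda$. So probes open at most $4Z/\Lambda$ rows in expectation.

Each equivalence query opens at most one row without a probe, and all rows are open at the end. Hence
$$R\le E+4(Q+E+R)/\Lambda.$$
If $E\le(1-\varepsilon)n/(k+1)$, then $R-E\ge\varepsilon n/(2(k+1))$ for large $n$, and
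$$Q+E+R\ge\frac{\varepsilon^2\,2^kn^2}{128(k+1)}.$$
Since $E+R\le2n$, the claimed bound holds on average, and hence for some target. □
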